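# How Many Partially Observable Linear Systems Admit Logarithmic Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the set of unknown linear quadratic Gaussian (LQG) systems can be on which an adaptive controller beats $\sqrt T$ regret. Consider stable, generic systems with $n$ states, $p$ inputs and $m$ outputs. If the system is drawn uniformly from a compact region, the best achievable probability of regret at most $\rho$ is of order $(\rho/\sqrt T)^{np}$, for $\log T\lesssim\rho\le\sqrt T$. Thus $b$ bits of optimally chosen prior knowledge reduce the regret to order $\sqrt T\,2^{-b/np}$, down to $\log T$. For each $\gamma<1/2$, we also find the exact largest Hausdorff dimension of a set of systems on which one learner has regret $T^{\gamma+o(1)}$. When $p\le m$, its codimension is $(1-\gamma)np$. For logarithmic regret the codimension is $np$ in all dimensions.

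## 1 Introduction

An agent that controls an unknown system must learn from the same inputs that it uses to keep its cost low. Regret measures the price of doing both. For stable partially observable linear systems with quadratic costs, regret $\tilde{\mathcal O}(\sqrt T)$ is achievable [Mania et al., 2019, Simchowitz et al., 2020].

Lale et al. [2020] gave a $\mathrm{polylog}(T)$ bound for their algorithm AdaptOn under a persistence of excitation hypothesis. They pointed to measurement noise as the reason that the $\sqrt T$ lower bound for state feedback [Simchowitz and Foster, 2020] does not apply. Later work proved $\sqrt T$ lower bounds for some partially observed families and logarithmic upper bounds for others [Ziemann and Sandberg, 2025, Liu, 2026b].

These later results fix a family and examine its worst member. A worst-case lower bound needs only two hard systems, so it is compatible with logarithmic regret on nearly all the others. This leaves a basic question: *under the most favorable hypothesis, and with the best algorithm, how many systems can have small regret?*

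In this paper, we answer the question in three forms.

- **Volume.** The largest fraction of systems on which a learner has regret at most $\rho$ is of order $(\rho/\sqrt T)^{np}$ (Theorem 4.2).
- **Prior knowledge.** Each halving of the regret costs $np$ bits of information about the system, whatever form the information takes (Corollary 4.1).
- **Dimension.** For $0\le\gamma<1/2$, the smallest codimension of a set on which a learner has regret $T^{\gamma+o(1)}$ is
$$np-\gamma\min\Big\{np,\ \frac{v}{1-\gamma}\Big\},$$
where $v$, given in (4), counts the parameters visible in the optimal closed loop (Theorem 4.3). The codimension stays above $np/2$ and then jumps to zero at $\gamma=1/2$.

The lower bounds concern pathwise regret, so they constrain high-probability guarantees as well as expected regret. For $0<\gamma<1/2$, the extremal sets that we construct are rough surfaces, on which certainty equivalence succeeds without exploration.

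## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Consider the system $\theta=(A,B,C)\in\mathbb R^N$, $N=n^2+np+nm$, given by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t. \tag{1}$$
The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, with known positive variances. The agent sees $y_t$, chooses $u_t$, and pays $y_t^\top Qy_t+u_t^\top Ru_t$, where $Q,R\succ0$ are known.

Let $\Sigma$ be the positive semidefinite solution of the filtering Riccati equation
$$\Sigma=A(\Sigma-LSL^\top)A^\top+\sigma_w^2I,\qquad S=C\Sigma C^\top+\sigma_z^2I,\qquad L=\Sigma C^\top S^{-1}.$$
As in Lale et al. [2020], the system starts in steady state, $x_1\sim\mathcal N(0,\Sigma)$. The predictor of $\theta$ can be run on any data:
$$q_1=0,\quad \hat y_t=Cq_t,\quad e_t=y_t-\hat y_t,\quad \hat x_t=q_t+Le_t,\quad q_{t+1}=A\hat x_t+Bu_t. \tag{2}$$
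Its state matrix $\bar A=A(I-LC)$ is stable. When $\theta$ generates the data, the innovations $e_t$ are i.i.d. $\mathcal N(0,S)$ and do not depend on the inputs.

The optimal controller is $u_t=-K\hat x_t$. With $A_c=A-BK$, the control Riccati equation reads
$$P=C^\top QC+A^\top PA_c,\qquad RK=B^\top PA_c. \tag{3}$$

**Definition 2.1.** A system is *regular* if

1. $A$ is stable, $(A,B)$ and $(A,AL)$ are controllable, and $(A,C)$ is observable;
2. $C$ has full rank and $(A_c,L)$ is controllable.

The set of regular systems is denoted by $\mathcal S$.

The conditions in the first item are assumed by Lale et al. [2020], and they force $A$ to be invertible. The last condition says that $\hat x_t$ has nonsingular stationary covariance under optimal control. The set $\mathcal S$ is open and contains almost every stable system (Appendix A.1). All our results concern $\mathcal S$. We put
$$k=np,\qquad d=\min\{m,n\},\qquad v=nm+nd-\tfrac12d(d-1). \tag{4}$$

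A *learner* chooses $u_t$ as a measurable function of $y_1,\dots,y_t$, an independent random seed, and the horizon $T$. Its regret $\mathrm{Regret}(T)$ is its total cost minus that of the optimal controller on the same noise realization.

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the dimensions, costs, noise variances and the compact set of systems under discussion. They never depend on $T$, on $\rho$ or on the learner. The letter $c$ denotes a small positive constant that may change from line to line.

## 3 Optimal Controller

For any data and any $\theta$, define the deviation from the controller of $\theta$ by
$$\delta_t=u_t+K\hat x_t,\qquad D_T^\theta=\sum_{t\le T}\|\delta_t\|^2 .$$

**Lemma 3.1** (Regret and deviation). *Let $\theta$ range over a compact subset of $\mathcal S$. For every learner there is a random variable $\xi\ge0$, with $\mathbb P_\theta(\xi>x)\lesssim e^{-cx}$, such that*
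$$cD_T^\theta-\xi\le \mathrm{Regret}(T)\le c^{-1}D_T^\theta+\xi .$$
*Moreover, $\sum_{t\le T}(\|y_t\|^2+\|u_t\|^2)\lesssim D_T^\theta+\sum_{t\le T}\|e_t\|^2$.*

We next describe perturbations that the optimal controller cannot detect. For small $\Delta\in\mathbb R^{n\times p}$, let
$$A_\Delta=A+\Delta K,\qquad B_\Delta=B+\Delta,\qquad W_\Delta=\Sigma-A_\Delta(\Sigma-LSL^\top)A_\Delta^\top\succ0 .$$
The system $(A_\Delta,B_\Delta,C)$ with process covariance $W_\Delta$ has the same $\Sigma$, $L$ and $S$ as $\theta$. Multiplying its state by $\sigma_wW_\Delta^{-1/2}$ gives a system $\theta^\Delta$ of the form (1). It is smooth in $(\theta,\Delta)$, and $\theta^0=\theta$.

Run both predictors on the same data. Before the change of basis, the difference $\pi_t$ of their states satisfies
$$\pi_1=0,\qquad \pi_{t+1}=A_\Delta(I-LC)\pi_t+\Delta\delta_t. \tag{5}$$
Therefore, pathwise,
$$\sum_{t\le T}\|\hat y_t^{\theta^\Delta}-\hat y_t^\theta\|^2\lesssim\sum_{t\le T}\|\pi_t\|^2\lesssim\|\Delta\|^2D_T^\theta. \tag{6}$$
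We call these $k$ directions *blind*. The next lemma shows that each of them changes the optimal controller. We record the controller through its first impulse response coefficients,
$$\kappa(\theta)=[KL,\ K\Gamma L,\ \dots,\ K\Gamma^{n-1}L],\qquad \Gamma=(I-LC)A_c.$$

**Lemma 3.2** (Local coordinates). *Near every regular system there are smooth coordinates $(\phi,\omega)$, with $\phi=(g,h)\in\mathbb R^k\times\mathbb R^v$ and $\omega\in\mathbb R^{N-k-v}$, and a closed cube $\mathcal B$ centered at the $\phi$-coordinate of that system, with the following properties.*

*(i) The predictor $\hat y$, the quantities $S,\kappa,D_T$, and the joint law of the data and the regret depend only on $\phi$.*

*(ii) The vector $g$ consists of $k$ entries of the Markov parameters $CB,\dots,CA^{n-1}B$.*

*(iii) Identify $\phi$ with the system $(\phi,0)$, and let $\phi^\Delta$ be the $\phi$-coordinate of its perturbation. The range of $\partial_\Delta\phi^\Delta|_{\Delta=0}$ is the kernel of a map*
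$$\Pi_\phi(\dot g,\dot h)=\dot h-M(\phi)\dot g,$$
*where $M$ is smooth.*

*(iv) For $\phi_1,\phi_2\in\mathcal B$ and $\|\Delta_1\|,\|\Delta_2\|\le c$,*
$$\|\phi_1-\phi_2\|+\|\Delta_1-\Delta_2\|\lesssim\|\phi_1^{\Delta_1}-\phi_2^{\Delta_2}\|+\|\kappa(\phi_1)-\kappa(\phi_2)\|. \tag{7}$$

We work in such a chart from now on and shrink $\mathcal B$ when needed. For $1\le\rho\le T$, define the event
$$\mathcal E_\phi=\Big\{D_T^\phi\le c_1\rho,\ \ \sum_{t\le T}\|y_t\|^2\le c_2T\Big\}.$$
By Lemma 3.1 and the chi-square tail bound, we can fix $c_1,c_2$ so large that
$$\mathbb P_\phi\big(\{\mathrm{Regret}(T)\le\rho\}\setminus\mathcal E_\phi\big)\lesssim e^{-k\rho}. \tag{8}$$
One trajectory is very unlikely to follow two different controllers.

**Lemma 3.3** (Incompatible controllers). *There is $c_3$ with the following property. If $\phi_1,\phi_2\in\mathcal B$ and $\|\kappa(\phi_1)-\kappa(\phi_2)\|\ge c_3\sqrt{\rho/T}$, then $\mathbb P_\theta(\mathcal E_{\phi_1}\cap\mathcal E_{\phi_2})\lesssim e^{-cT}$ for every learner and every $\theta\in\mathcal S$.*

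The three lemmas are proved in Appendix A.

## 4 Regret Analysis

### 4.1 FitCE

Our upper bounds use certainty equivalence with a model fitted inside a given compact set $\mathcal F\subset\mathcal B$. For small $\mathcal B$, the controller of each $\psi\in\mathcal B$ stabilizes each system $\phi\in\mathcal B$, uniformly. In this closed loop, let $\tilde e_t=y_t-\hat y_t^\psi$, and collect the stationary residual covariances in
$$\mu(\phi;\psi)=\big(\mathbb E\,\tilde e_t\tilde e_{t-i}^\top\big)_{0\le i\le\ell}.$$
The integer $\ell$ is supplied by Lemma 4.1. Fitting these moments in doubling epochs follows Liu [2026b].

**Algorithm 1** FitCE

1. **Input:** a compact set $\mathcal F\subset\mathcal B$. Choose any $\psi_0\in\mathcal F$.
2. **for** $j=0,1,\dots$ **do**
   - Reset the filter state to zero and run the controller of $\psi_j$ for $2^{j+1}(\ell+1)$ steps.
   - Compute the empirical residual covariances $\hat\mu_j$ from this epoch.
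   - Choose measurably $\psi_{j+1}\in\arg\min_{\phi\in\mathcal F}\|\mu(\phi;\psi_j)-\hat\mu_j\|$.

### 4.2 Dynamics Learning

The blind directions are the only ones that the optimal closed loop fails to reveal.

**Lemma 4.1** (Closed-loop identification). *For small enough $\mathcal B$, there are $\ell$ and $c_4,c_5>0$ such that, for all $\phi,\phi',\psi\in\mathcal B$,*
$$\|\mu(\phi';\psi)-\mu(\phi;\psi)\|\ge c_4\|\Pi_\phi(\phi'-\phi)\|-c_5\|\phi'-\phi\|\big(\|\phi'-\phi\|+\|\psi-\phi\|\big).$$

Put $c_0=c_4/(10c_5)$, and shrink $\mathcal B$ to diameter at most $\min\{1,c_0\}$.

**Theorem 4.1.** *Let $\alpha\in(1/2,1]$. Suppose that all $\phi,\phi'\in\mathcal F$ satisfy*
$$\|\phi'-\phi\|^2\le c_0\|\Pi_\phi(\phi'-\phi)\|,\qquad \|\phi'-\phi\|\le H\|\Pi_\phi(\phi'-\phi)\|^\alpha. \tag{9}$$
*If the true system lies in $\mathcal B$, within distance $\varepsilon$ of $\mathcal F$, then FitCE satisfies*
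$$\mathbb E D_T\lesssim\sum_{0\le j\le\log_2T}2^{j(1-\alpha)}+T\varepsilon^{2\alpha}.$$
*The constant also depends on $H$ and $\alpha$. The bound remains valid if FitCE is started later, from a state $(x_t,q_t)$ with bounded fourth moments.*

Both proofs are in Appendix B. The set $\mathcal F=\{\phi\in\mathcal B:g=g_0\}$ satisfies (9) with $\alpha=1$. Locally, therefore, knowing $np$ suitable entries of the Markov parameters gives expected regret $\mathcal O(\log T)$. For a single output, these entries are exactly the first $n$ Markov parameters.

### 4.3 Regret Bound

**Theorem 4.2** (Volume law). *Let $\Omega\subset\mathcal S$ be compact with nonempty interior, and let $T\ge3$.*

*(a) For every learner and $\log T\le\rho\le\sqrt T$,*
$$\int_\Omega\mathbb P_\theta\big(\mathrm{Regret}(T)\le\rho\big)\,d\theta\lesssim\Big(\frac{\rho}{\sqrt T}\Big)^{np}.$$

*(b) There is $c_6$ such that, for $c_6\log T\le\rho\le\sqrt T$, one can find $\mathcal O((\sqrt T/\rho)^{np})$ learners with the following property. At every $\theta\in\Omega$, at least one of them has $\mathbb P_\theta(\mathrm{Regret}(T)\le\rho)\ge3/4$.*

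By the pigeonhole principle, one of the learners in (b) attains the bound in (a) up to a constant.

The proof is in Appendices C.1 and C.2. The exponent arises as follows. A learner with regret $\rho$ resolves each blind direction only to accuracy $1/\sqrt\rho$. It must nevertheless act correctly to accuracy $\sqrt{\rho/T}$. The ratio of these lengths is $\rho/\sqrt T$, and there are $np$ such directions.

Now let an adviser who knows $\theta\in\Omega$ and $T$ send the learner $b$ bits before the interaction. Let $\rho_\star(T,b)$ be the infimum of the levels $\rho\ge0$ that some adviser and learner guarantee with probability $3/4$ throughout $\Omega$.

**Corollary 4.1** (Value of prior knowledge). *For all $T$ and $b$ larger than a constant,*
$$\rho_\star(T,b)+\log T\asymp\sqrt T\,2^{-b/np}+\log T.$$

*Proof.* Such a scheme is a list of $2^b$ learners. If it guarantees a level $\rho\in[\log T,\sqrt T]$, summing (a) over the list gives $1\lesssim2^b(\rho/\sqrt T)^{np}$. Smaller levels can be raised to $\log T$, and larger ones already satisfy the lower bound. Part (b) gives the upper bound. ∎

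The favorable sets in Theorem 4.2 change with $T$. A hypothesis on the system should describe one set that works for all horizons. For a learner $\mathcal A$, let $\mathcal S_\gamma(\mathcal A)$ be the set of $\theta\in\mathcal S$ such that, for every $\gamma'>\gamma$,
$$\mathbb P_\theta\big(\mathrm{Regret}(T)\le T^{\gamma'}\big)\ge3/4\quad\text{for all large }T.$$
No uniformity in $\theta$ is required. By Lemma 3.1 and Markov's inequality, this set contains every regular system with expected regret at most $T^{\gamma+o(1)}$.

**Theorem 4.3** (Dimension law). *For all $n,m,p$, all $Q,R\succ0$ and $0\le\gamma<1/2$,*
$$\max_{\mathcal A}\ \dim_{\mathrm H}\mathcal S_\gamma(\mathcal A)=N-np+\gamma\min\Big\{np,\ \frac v{1-\gamma}\Big\}.$$
*FitCE attains the maximum inside any prescribed open subset of $\mathcal S$, without knowing $T$. For $\gamma=0$, it does so with expected regret $\mathcal O(\log T)$.*

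The proof is in Appendices C.3 and C.4. The blind subspace turns as the system varies, so a favorable set need not be a graph over fixed coordinates. We handle this one scale at a time. The accumulated errors are controlled because $2(1-\gamma)>1$.

Since $v\ge nm$, the codimension is $(1-\gamma)np$ whenever $p\le m$. At $\gamma=1/2$, the known $\tilde{\mathcal O}(\sqrt T)$ algorithms give codimension zero.

**Corollary 4.2.** *Any hypothesis under which a fixed learner has polylogarithmic regret, in expectation or with probability at least $3/4$, holds only on a subset of $\mathcal S$ of codimension at least $np$.*

This applies to AdaptOn with quadratic costs and the optimal LQG comparator, for any fixed choice of its inputs as functions of $T$. If those inputs are instead tailored to the system so as to cover an open set, Corollary 4.1 shows that they must carry at least $\frac{np}2\log_2T-\mathcal O(\log\log T)$ bits about it.

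## 5 Related Works

For state feedback, the conflict between identification and optimal control goes back at least to Polderman [1986]. Simchowitz and Foster [2020] used the perturbation $(A+\Delta K,B+\Delta)$, and its effect on the optimal gain, to prove a local minimax lower bound. Our blind perturbation is theirs, with a change of process covariance that preserves the Kalman gain. Ziemann and Sandberg [2025] express the obstruction through singular Fisher information and treat a class of partially observed systems.

Side information can give logarithmic or polylogarithmic regret under state feedback [Cassel et al., 2020, Faradonbeh et al., 2020, Jedra and Proutiere, 2022, Liu, 2026a, Vignola et al., 2026]. Faradonbeh et al. [2020] also count the dimensions allowed by their identifiability condition, which is a precursor of our case $\gamma=0$.

The closest work is Liu [2026b]. It classifies the expected minimax regret of compact, affinely parameterized LQG families through a pairwise comparison of information and controller mismatch. Condition (9) is a comparison of that kind, and Theorem 4.1 uses a similar contraction between epochs. That work evaluates a given family. Theorems 4.2 and 4.3 optimize over all families and all learners.

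In statistics and universal coding, results of Le Cam [1953], Rissanen [1984], and Merhav and Feder [1995] show that minimax performance can be improved on only a small set of parameters. Theorem 4.2(a) is in this tradition. The successive corrections in Lemma D.1 are inspired by Nash [1954] and by the paraproduct of Bony [1981].

## 6 Conclusion

We determined the largest volume, up to constants, and the exact largest dimension of a set of regular LQG systems on which a learner beats $\sqrt T$ regret. The optimal closed loop reveals $v$ parameters and hides $np$ others, each of which matters for control. Any logarithmic guarantee must obtain those $np$ parameters from its hypotheses.

Our results concern stable regular systems with Gaussian noise and fixed quadratic costs. The dimension law on the exceptional set of nonregular systems remains open.

## References

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 1981.

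A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. On adaptive linear-quadratic regulators. *Automatica*, 2020.

Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. *AISTATS*, 2022.

J.-P. Kahane. *Some Random Series of Functions*, 2nd edition. Cambridge University Press, 1985.

S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar. Logarithmic regret bound in partially observable linear dynamical systems. *NeurIPS*, 2020.

L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.

Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026a.

Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026b.

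H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory*, 1995.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954.

J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 1984.

M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

L. Vignola, M. Zeilinger, and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Automatic Control*, 2025. arXiv:2201.01680.

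# Appendix

## A Proofs of Sections 2 and 3

### A.1 Almost every stable system is regular

The stable triples form a connected open set on which $\Sigma$ and $P$ are analytic. Each rank condition in Definition 2.1 is the nonvanishing of an analytic function, so one regular example suffices.

Take $A$ stable and diagonal with distinct nonzero entries. Let $B=\varepsilon B_0$ and $C=\varepsilon C_0$, where $B_0$ has no zero row and $C_0$ has full rank and no zero column. As $\varepsilon\to0$, we have $A_c\to A$ and
$$L/\varepsilon\to\sigma_w^2\sigma_z^{-2}(I-A^2)^{-1}C_0^\top.$$
This limit has no zero row, so the system is regular for small $\varepsilon>0$. ∎

On $\mathcal S$, observability gives $P\succ0$. By (3), $A=(I+BR^{-1}B^\top P)A_c$, so $A_c$ is invertible.

### A.2 Proof of Lemma 3.1

Stars denote the optimal trajectory, which has the same innovations as the learner's. Put $d_t=u_t-u_t^\star$ and $\zeta_t=q_t-q_t^\star=\hat x_t-\hat x_t^\star$. Then $\zeta_1=0$, $y_t-y_t^\star=C\zeta_t$, $\delta_t=d_t+K\zeta_t$, and
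$$\zeta_{t+1}=A\zeta_t+Bd_t=A_c\zeta_t+B\delta_t.$$
Both $A$ and $A_c$ are stable, so
$$\sum_{t\le T}\|d_t\|^2\asymp D_T,\qquad \sum_{t\le T+1}\|\zeta_t\|^2\lesssim D_T.$$
The optimal trajectory is a stable filter of the innovations. This proves the last claim of the lemma.

Expanding the costs gives
$$\mathrm{Regret}(T)=\sum_t\big(d_t^\top Rd_t+\zeta_t^\top C^\top QC\zeta_t\big)+2\sum_t\big(d_t^\top Ru_t^\star+\zeta_t^\top C^\top Qy_t^\star\big).$$
The first sum is of order $D_T$. By (3),
$$\zeta_t^\top P\hat x_t^\star-\zeta_{t+1}^\top PA_c\hat x_t^\star=\zeta_t^\top C^\top QC\hat x_t^\star+d_t^\top Ru_t^\star .$$
Also $y_t^\star=C\hat x_t^\star+(I-CL)e_t$ and $\hat x_{t+1}^\star=A_c\hat x_t^\star+Le_{t+1}$. The second sum therefore telescopes to
$$Z-\zeta_{T+1}^\top PA_c\hat x_T^\star,\qquad Z=\sum_{t\le T}\zeta_t^\top\big(PL+C^\top Q(I-CL)\big)e_t .$$

The vector $\zeta_t$ is determined before $e_t$. Hence the sum $V$ of the conditional variances in $Z$ satisfies $V\lesssim D_T$, and $\mathbb E\exp(\lambda Z-\lambda^2V/2)\le1$ for every $\lambda$. Taking small $\lambda$ of both signs shows that $(|Z|-\varepsilon D_T)_+$ has an exponential tail for each fixed $\varepsilon>0$.

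The terminal term is at most $\varepsilon D_T+\mathcal O(\|\hat x_T^\star\|^2/\varepsilon)$ in absolute value, and $\hat x_T^\star$ is Gaussian with bounded covariance. Choosing $\varepsilon$ small completes the proof. ∎

### A.3 Proof of Lemma 3.2

Let $\Psi(\theta)=\big((CA^i[B,L])_{0\le i<2n},\,S\big)$. We use two standard facts about minimal realizations. Their first $2n$ Markov parameters determine them up to similarity. The kernel of the differential of those parameters is the $n^2$-dimensional space of infinitesimal similarities,
$$(\dot A,\dot B,\dot C,\dot L)=(XA-AX,\ XB,\ -CX,\ XL). \tag{10}$$

**Rank of $\Psi$.** Temporarily allow any process covariance $W\succ0$. This does not change the rank, because a smooth change of basis restores $W=\sigma_w^2I$. By the Riccati equation, $(A,B,C,\Sigma)$ are local coordinates on the enlarged space, whose dimension is $N+n(n+1)/2$.

Take a vector in the kernel of $d\Psi$ and subtract its similarity component. What remains changes only $\Sigma$ and preserves $L$ and $S$. Since $LS=\Sigma C^\top$, this is equivalent to $\dot\Sigma C^\top=0$. Such symmetric matrices form a space of dimension $(n-d)(n-d+1)/2$. Thus, throughout $\mathcal S$,
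$$\operatorname{rank}d\Psi=N+\tfrac12n(n+1)-n^2-\tfrac12(n-d)(n-d+1)=k+v .$$
The constant rank theorem gives coordinates $(\phi,\omega)$ in which $\Psi$ is an immersion of $\phi$ alone. Systems with equal $\phi$ have similar innovation forms (2), which proves (i).

**Markov parameters.** In a blind direction,
$$d(CA^iB)=CA^i\Delta+\sum_{j<i}CA^j\Delta KA^{i-1-j}B.$$
If this vanishes for all $i<n$, induction gives $CA^i\Delta=0$ for all $i<n$. Observability then gives $\Delta=0$. So some $k$ entries of these Markov parameters have an invertible derivative in $\Delta$. They are functions of $\phi$, and we take them as its first $k$ coordinates. This proves (ii) and (iii).

**The controller.** In a blind direction, $\dot A_c=-B\dot K$. Differentiate $P=C^\top QC+K^\top RK+A_c^\top PA_c$ and use (3). This gives $\dot P=A_c^\top\dot PA_c$, so $\dot P=0$. Differentiating $RK=B^\top PA_c$ now yields
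$$\dot K=(R+B^\top PB)^{-1}\Delta^\top PA_c,$$
which vanishes only for $\Delta=0$. Furthermore,
$$d(K\Gamma^iL)=\dot K\Gamma^iL-\sum_{j<i}K\Gamma^{i-1-j}(I-LC)B\dot K\Gamma^jL .$$
If $d\kappa=0$, induction gives $\dot K\Gamma^iL=0$ for $i<n$. The pair $(\Gamma,L)$ is controllable because $\Gamma=A_c-L(CA_c)$. Hence $\dot K=0$ and $\Delta=0$.

It follows that $(\phi,\Delta)\mapsto(\phi^\Delta,\kappa(\phi))$ has injective differential at $\Delta=0$. It is therefore bi-Lipschitz on a small neighborhood, which is (iv). ∎

### A.4 Proof of Lemma 3.3

We may assume $T\ge n$. Divide time into $\lfloor T/n\rfloor$ windows of length $n$. For either model, and on any data,
$$\hat x_t=\Gamma\hat x_{t-1}+(I-LC)B\delta_{t-1}+Ly_t,\qquad u_t=\delta_t-K\hat x_t.$$
Unroll these equations across a window, and equate the two expressions for its last input. Let $Y$ stack the window's outputs in reverse order, and let $a$ be a row of $\kappa(\phi_1)-\kappa(\phi_2)$ of largest norm. We obtain
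$$|aY+\chi|^2\lesssim\sum_{t\in\text{window}}\big(\|\delta_t^{\phi_1}\|^2+\|\delta_t^{\phi_2}\|^2\big), \tag{11}$$
where $\chi$ is determined before the window.

Choose a constant $\Lambda$ such that, on $\mathcal E_{\phi_1}$, at most a quarter of the windows have $\|Y\|>\Lambda$. Given the seed and the earlier data, $Y$ has density at most $(2\pi\sigma_z^2)^{-mn/2}$. So, for a small constant $c'$, the event
$$\{\|Y\|\le\Lambda,\ |aY+\chi|\le c'\|a\|\}$$
has conditional probability at most $1/8$. By Azuma's inequality, it occurs in at most a quarter of the windows, except with probability $\mathcal O(e^{-cT})$.

Outside this exception, on $\mathcal E_{\phi_1}\cap\mathcal E_{\phi_2}$, at least half of the windows have $|aY+\chi|>c'\|a\|$. Summing (11) gives $T\|a\|^2\lesssim\rho$. This is impossible when $c_3$ is large. ∎

## B Proofs for Dynamics Learning

### B.1 Proof of Lemma 4.1

Fix the controller of $\theta$ and vary the true system through $\theta$. By (5), a blind perturbation leaves the residuals white with covariance $S$. So it does not change their covariances.

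Conversely, suppose that the residual covariances at all lags have zero derivative in some direction. Let $\dot q_t$ and $\eta_t=\dot Cq_t+C\dot q_t$ be the derivatives of the predictor state and output, evaluated on stationary optimal data from $\theta$. The derivative of the covariance is $\dot S$ at lag zero and $\mathbb E\,\eta_te_{t-i}^\top$ at lag $i\ge1$. Since $\eta_t$ is linear in past innovations, we get $\dot S=0$ and $\eta_t=0$.

Differentiating (2) then gives
$$\dot q_{t+1}=A\dot q_t+(\dot A-\dot BK)(q_t+Le_t)+A\dot Le_t,\qquad q_{t+1}=A_c(q_t+Le_t). \tag{12}$$
Take the expectation of $C\dot q_{t+i}=-\dot Cq_{t+i}$ given the innovations before time $t$. By (12), $CA^i\dot q_t$ is a fixed linear function of $q_t$ for each $i$. Observability implies $\dot q_t=Xq_t$ for a fixed matrix $X$.

The pair $(q_t,e_t)$ has nonsingular covariance, because $(A_c,A_cL)$ is controllable. We may thus compare coefficients in (12) and in $\eta_t=0$. Using the invertibility of $A$, we find
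$$\dot C=-CX,\qquad \dot A-\dot BK=XA_c-AX,\qquad \dot L=XL .$$
With $\Delta=\dot B-XB$, the direction is the sum of the similarity (10) and the blind direction $(\Delta K,\Delta,0,0)$. Hence $\dot\phi\in\ker\Pi_\phi$.

By finite dimensionality, finitely many lags suffice at the center of $\mathcal B$. This fixes $\ell$. The map $\mu$ is smooth, since it is obtained from a stable Lyapunov equation. So $\partial_h\mu(\phi;\phi)$ is uniformly injective on a small $\mathcal B$. The derivative in the first argument annihilates $\ker\Pi_\phi$, and therefore equals $\partial_h\mu(\phi;\phi)\,\Pi_\phi$. Taylor's theorem finishes the proof. ∎

### B.2 Proof of Theorem 4.1

Let $\phi$ be the true system. Conditionally on its start, each epoch is a uniformly stable linear Gaussian system. The epoch lengths grow geometrically, so fourth moments of the states remain bounded. Summing the exponentially decaying covariances of the residual products gives
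$$\mathbb E\|\hat\mu_j-\mu(\phi;\psi_j)\|^2\lesssim2^{-j}.$$
Within epoch $j$, the deviation $\delta_t$ is the difference of two stable filters of the data. Their coefficients differ by $\mathcal O(\|\psi_j-\phi\|)$, and their initial states contribute a decaying transient. Hence
$$\mathbb E\sum_{t\in\text{epoch }j}\|\delta_t\|^2\lesssim1+2^j\,\mathbb E\|\psi_j-\phi\|^2. \tag{13}$$

We may assume $\varepsilon\le1$. Choose $\phi^\circ\in\mathcal F$ within $\varepsilon$ of $\phi$, and put
$$r_j=\|\psi_j-\phi^\circ\|,\qquad \nu_j=\|\hat\mu_j-\mu(\phi^\circ;\psi_j)\|.$$
Then $\mathbb E\nu_j^2\lesssim2^{-j}+\varepsilon^2$. The fitting rule gives $\|\mu(\psi_{j+1};\psi_j)-\mu(\phi^\circ;\psi_j)\|\le2\nu_j$.

Suppose $r_{j+1}>r_j/4$. Lemma 4.1 gives
$$c_4\|\Pi_{\phi^\circ}(\psi_{j+1}-\phi^\circ)\|\le2\nu_j+5c_5r_{j+1}^2.$$
By the first condition in (9), the last term is at most half of the left side. The second condition then gives $r_{j+1}\lesssim\nu_j^\alpha$.

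In all cases, $r_{j+1}^2\le r_j^2/16+\mathcal O(\nu_j^{2\alpha})$. Jensen's inequality and iteration yield $\mathbb Er_j^2\lesssim2^{-j\alpha}+\varepsilon^{2\alpha}$. Substitute this in (13) and sum over the epochs. ∎

## C Proofs for Regret Bound

### C.1 Proof of Theorem 4.2(a)

Finitely many charts cover $\Omega$. By Lemma 3.2(i) and (8), it suffices to show
$$\int_{\mathcal B}\mathbb P_\phi(\mathcal E_\phi)\,d\phi\lesssim(\rho/\sqrt T)^k.$$

**Change of measure.** Fix $\|\Delta\|\le c/\sqrt\rho$. Let $\pi_t^\pm$ solve (5) for $\pm\Delta$, and put $\eta_t^\pm=C\pi_t^\pm$. The log-likelihood ratios of $\phi^{\pm\Delta}$ against $\phi$ are
$$\Lambda_\pm=\sum_t(\eta_t^\pm)^\top S^{-1}e_t-\tfrac12\sum_t(\eta_t^\pm)^\top S^{-1}\eta_t^\pm .$$
On $\mathcal E_\phi$, the quadratic sums are $\mathcal O(1)$ by (6). Adding the two versions of (5) gives
$$\pi_{t+1}^++\pi_{t+1}^-=\bar A(\pi_t^++\pi_t^-)+\Delta K(I-LC)(\pi_t^+-\pi_t^-).$$
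Thus, on $\mathcal E_\phi$,
$$\sum_t\|\eta_t^++\eta_t^-\|^2\lesssim\|\Delta\|^4\rho\lesssim1/\rho.$$

A sum $Z$ of conditionally centered Gaussian increments, with total conditional variance $V$, satisfies $\mathbb P(Z\le-x,\ V\le V_0)\le e^{-x^2/(2V_0)}$. Hence $\Lambda_++\Lambda_-$ is bounded below by a constant on $\mathcal E_\phi$, except on an event of $\mathbb P_\phi$-probability at most $e^{-k\rho}\le T^{-k}$. Since $e^{\Lambda_+}+e^{\Lambda_-}\ge2e^{(\Lambda_++\Lambda_-)/2}$, we conclude that
$$\mathbb P_\phi(\mathcal E_\phi)\lesssim\mathbb P_{\phi^\Delta}(\mathcal E_\phi)+\mathbb P_{\phi^{-\Delta}}(\mathcal E_\phi)+T^{-k}. \tag{14}$$

**Packing.** Let $\mathcal D$ be the set of points of the lattice $c_7\sqrt{\rho/T}\,\mathbb Z^k$ with norm at most $c/\sqrt\rho$, where $c_7$ is large. It is symmetric, and $|\mathcal D|\asymp(\sqrt T/\rho)^k$. For $\Delta\in\mathcal D$, the map $\phi\mapsto\phi^\Delta$ is $C^1$-close to the identity. So it is injective on $\mathcal B$ and has Jacobian at least $1/2$.

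Fix $\phi'$. For each $\Delta\in\mathcal D$, let $\phi_\Delta\in\mathcal B$ be its preimage under this map, when one exists. By (7), distinct elements of $\mathcal D$ give values $\kappa(\phi_\Delta)$ at least $c_3\sqrt{\rho/T}$ apart. Lemma 3.3 and Bonferroni's inequality give
$$\sum_\Delta\mathbb P_{\phi'}(\mathcal E_{\phi_\Delta})\le1+\mathcal O(|\mathcal D|^2e^{-cT})\lesssim1.$$
Integrating over $\phi'$ and changing variables,
$$\sum_{\Delta\in\mathcal D}\int_{\mathcal B}\mathbb P_{\phi^\Delta}(\mathcal E_\phi)\,d\phi\lesssim1 .$$
Now average (14) over $\mathcal D$ and integrate over $\mathcal B$. The result is $\mathcal O(|\mathcal D|^{-1}+T^{-k})$, as required. ∎

### C.2 Proof of Theorem 4.2(b)

Again it suffices to treat one chart. Let $2n\le\tau\le\sqrt T$ be an integer. Apply independent inputs $u_t\sim\mathcal N(0,I)$ for $\tau$ steps. Empirical averages of $y_{t+i}u_t^\top$ estimate the Markov parameters, and give an estimate $\hat g$ with $\mathbb E\|\hat g-g\|^2\lesssim1/\tau$.

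Put $\beta=c_8/\sqrt\tau$ and $\varepsilon=\sqrt{\tau/T}$. For large $c_8$, we have $\varepsilon\le\beta/4$, and $\|\hat g-g\|_\infty<\beta/4$ with probability at least $0.9$.

For each offset $o\in\varepsilon\mathbb Z^k\cap[0,\beta]^k$, define a learner as follows. After the warm-up, it rounds $\hat g$ to the lattice $o+\beta\mathbb Z^k$. It projects the result onto the $g$-range of the cube $\mathcal B$, obtaining $g^\circ$. It then runs FitCE on $\{\phi\in\mathcal B:g=g^\circ\}$. There are $\mathcal O((\sqrt T/\tau)^k)$ such learners.

Every $g$ is within $\varepsilon$, in the maximum norm, of a point of one of these lattices. The corresponding learner rounds to that point with probability at least $0.9$. Conditionally on this event, fourth moments remain bounded. Theorem 4.1 with $\alpha=1$ then bounds the conditional expectation of $D_T$, including the warm-up, by
$$\mathcal O(\tau+\log T+T\varepsilon^2)=\mathcal O(\tau+\log T).$$
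By Markov's inequality and Lemma 3.1, $\mathrm{Regret}(T)\le c_9(\tau+\log T)$ with probability at least $3/4$, for some $c_9\ge1$. Take $\tau=\lfloor\rho/(2c_9)\rfloor$ and choose $c_6$ large. ∎

### C.3 Proof of Theorem 4.3: upper bound on the dimension

Fix a learner, a chart, $\gamma'\in(\gamma,1/2)$ and $T_0$. Put $\alpha=1-\gamma'$. Let $E$ be the set of $\phi\in\mathcal B$ with $\mathbb P_\phi(\mathrm{Regret}(T)\le T^{\gamma'})\ge3/4$ for all $T\ge T_0$. Constants may now depend on $\gamma'$ and $T_0$.

**Step 1: a pairwise inequality.** We show that all sufficiently close $\phi_1,\phi_2\in E$ satisfy
$$\|\phi_2-\phi_1\|\lesssim\|\Pi_{\phi_1}(\phi_2-\phi_1)\|^\alpha. \tag{15}$$
Let $r=\|\phi_2-\phi_1\|>0$ and $\varepsilon=\|\Pi_{\phi_1}(\phi_2-\phi_1)\|+r^2$. By Lemma 3.2(iii), there is $\Delta$ with $\|\Delta\|\lesssim r$ and $\|\phi_2-\phi_1^\Delta\|\lesssim\varepsilon$. Set $T=\lfloor a/\varepsilon^2\rfloor$, for a small constant $a$, and $\rho=T^{\gamma'}$. For small $r$, (8) gives $\mathbb P_{\phi_i}(\mathcal E_{\phi_i})\ge0.7$ for $i=1,2$.

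Modify the learner so that it switches permanently to the controller of $\phi_1$ just before $D^{\phi_1}$ would exceed $c_1\rho$. Under every system, the original probability of $\mathcal E_{\phi_1}$ equals the probability that the modified learner never switches and $\sum_t\|y_t\|^2\le c_2T$.

Under $\phi_1$, the modified learner has expected input and output energy $\mathcal O(T)$, by Lemma 3.1. Compare the predictors of $\phi_1$ and $\phi_2$ through that of $\phi_1^\Delta$. The chain rule for relative entropy and (6) give
$$\mathrm{KL}(\mathbb P_{\phi_1}\,\|\,\mathbb P_{\phi_2})\lesssim\|\Delta\|^2\rho+T\varepsilon^2\lesssim r^{2-4\gamma'}+a$$
for the modified learner. For small $a$ and $r$, Pinsker's inequality yields $\mathbb P_{\phi_2}(\mathcal E_{\phi_1})\ge0.6$ for the original learner.

So $\mathbb P_{\phi_2}(\mathcal E_{\phi_1}\cap\mathcal E_{\phi_2})\ge0.3$, and Lemma 3.3 forces $\|\kappa(\phi_1)-\kappa(\phi_2)\|\lesssim\sqrt{\rho/T}\lesssim\varepsilon^\alpha$. By (7),
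$$r\lesssim\varepsilon^\alpha\le\|\Pi_{\phi_1}(\phi_2-\phi_1)\|^\alpha+r^{2\alpha}.$$
The last term is absorbed because $2\alpha>1$. This proves (15).

**Step 2: covering.** Split $E$ into finitely many small pieces on which (15) holds. Say that a subset $X$ of a piece has *width* $\varepsilon$ if $\|\Pi_\phi(\phi'-\phi)\|\le\varepsilon$ for all $\phi,\phi'\in X$. By (15), its diameter is then $\mathcal O(\varepsilon^\alpha)$.

Fix $1<\lambda<2\alpha$ and $\phi_0\in X$. The map $\phi\mapsto\Pi_{\phi_0}(\phi-\phi_0)$ sends $X$ into a ball of radius $\varepsilon$ in $\mathbb R^v$. Partition this ball into $\mathcal O((\varepsilon/\varepsilon^\lambda)^v)$ sets of diameter at most $\varepsilon^\lambda/2$. Since $\Pi_\phi$ is Lipschitz in $\phi$, the preimage in $X$ of each set has width
$$\varepsilon^\lambda/2+\mathcal O(\varepsilon^{2\alpha})\le\varepsilon^\lambda$$
when $\varepsilon$ is small.

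Iterate with $\varepsilon_{j+1}=\varepsilon_j^\lambda$. After $j$ steps, $E$ is covered by $e^{\mathcal O(j)}\varepsilon_j^{-v}=\varepsilon_j^{-v-o(1)}$ sets of width $\varepsilon_j$. Each has diameter $\mathcal O(\varepsilon_j^\alpha)$. Each also lies within $\varepsilon_j$ of a $k$-dimensional plane, so it is covered by $\mathcal O(\varepsilon_j^{-\gamma'k})$ balls of radius $\varepsilon_j$. The two covers give
$$\dim_{\mathrm H}E\le\min\{v/\alpha,\ v+\gamma'k\}.$$
The coordinates $\omega$ add $N-k-v$ dimensions. Take the countable union over charts and over $T_0$, and let $\gamma'\downarrow\gamma$. ∎

### C.4 Proof of Theorem 4.3: attainment

Choose a chart inside the prescribed open set, and translate its center to the origin. For $\gamma=0$, take $\mathcal F=\{\phi\in\mathcal B:g=0\}$. Theorem 4.1 and Lemma 3.1 give expected regret $\mathcal O(\log T)$ on a set of systems of dimension $N-k$.

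Let $0<\gamma<1/2$, and fix $\alpha_0\in(1/2,1-\gamma)$. Take a sample path from Theorem D.1 with index $1-\gamma$. Multiply it by a constant to obtain $f$ with small $\alpha_0$-Hölder norm $\eta$. Extend $M$ from $\mathcal B$ to a smooth, compactly supported map, and let $\Phi=(f,z)$ be given by Lemma D.1. Let $\mathcal F$ be the image under $\Phi$ of a small closed cube centered at the origin. For small $\eta$, it lies in $\mathcal B$.

Lemma D.1 gives
$$\|\Pi_{\Phi(s)}(\Phi(s')-\Phi(s))\|\asymp\|s'-s\|,$$
and consequently
$$\|\Phi(s')-\Phi(s)\|\asymp\|s'-s\|+\|f(s')-f(s)\|.$$
So $\mathcal F$ is bi-Lipschitz equivalent to the graph of $f$, and
$$\dim_{\mathrm H}\mathcal F=\min\{v/(1-\gamma),\ v+\gamma k\}.$$

The same two estimates give the second condition in (9) for every $\alpha\in(1/2,1-\gamma)$. For $\alpha=\alpha_0$, its constant stays bounded as $\eta$ and the cube shrink. Hence, on $\mathcal F$,
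$$\|\phi'-\phi\|^2\lesssim(\operatorname{diam}\mathcal F)^{2-1/\alpha_0}\|\Pi_\phi(\phi'-\phi)\|.$$
This gives the first condition in (9) once $\eta$ and the cube are small enough.

By Theorem 4.1 and Lemma 3.1, FitCE has expected regret $\mathcal O(T^{1-\alpha})$ on $\mathcal F$ for every such $\alpha$. The algorithm does not depend on $\alpha$ or $T$. Adding the free coordinates $\omega$ gives the claimed dimension. ∎

## D Technical Lemmas and Theorems

**Theorem D.1** (Fractional Brownian graphs [Kahane, 1985, Chapter 18]). *Let $f:\mathbb R^v\to\mathbb R^k$ be a fractional Brownian field of index $\mathsf h\in(0,1)$ with independent components. Almost surely, $f$ is locally Hölder of every order below $\mathsf h$, and its graph over every cube has Hausdorff dimension $\min\{v/\mathsf h,\ v+(1-\mathsf h)k\}$.*

**Lemma D.1** (Lifting a rough graph). *Let $M:\mathbb R^{k+v}\to\mathbb R^{v\times k}$ be smooth and compactly supported, and let $1/2<\alpha<1$. Suppose that $f:[-2,2]^v\to\mathbb R^k$ has supremum norm and $\alpha$-Hölder seminorm at most $\eta$, with $\eta$ sufficiently small. Then there is a continuous map $z$ from the ball $\{\|s\|\le1/2\}$ to $\mathbb R^v$, with $\|z(s)-s\|\lesssim\eta$, such that $\Phi=(f,z)$ satisfies*
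$$\big\|\Pi_{\Phi(s)}(\Phi(s')-\Phi(s))-(s'-s)\big\|\le\tfrac12\|s'-s\|.$$

*Proof.* Let $f_0=0$, and for $j\ge1$ let $f_j$ be a mollification of $f$ at scale $2^{-j}$. Then
$$\|f_j-f\|\lesssim\eta2^{-j\alpha},\qquad\|Df_j\|\lesssim\eta2^{j(1-\alpha)}.$$
Define $\Phi_j=(f_j,z_j)$ by
$$z_0(s)=s,\qquad z_{j+1}=z_j+M(\Phi_j)(f_{j+1}-f_j).$$
We have $\|\Phi_{j+1}-\Phi_j\|\lesssim\eta2^{-j\alpha}$. So $\Phi_j$ converges uniformly to a map $\Phi=(f,z)$ with $\|z(s)-s\|\lesssim\eta$.

Put $E_j=Dz_j-M(\Phi_j)Df_j$, so that $E_0=I$. Differentiation gives
$$E_{j+1}-E_j=D[M(\Phi_j)](f_{j+1}-f_j)+\big(M(\Phi_j)-M(\Phi_{j+1})\big)Df_{j+1}.$$
As long as $\|E_j-I\|\le1$, we have $\|D\Phi_j\|\lesssim2^{j(1-\alpha)}$, and hence $\|E_{j+1}-E_j\|\lesssim\eta2^{j(1-2\alpha)}$. These bounds are summable. By induction, $\|E_j-I\|\lesssim\eta$ for all $j$.

Given $s\ne s'$, choose $j\ge0$ with $2^{-j-1}<\|s'-s\|\le2^{-j}$, and write $\Pi=\Pi_{\Phi(s)}$. On the segment from $s$ to $s'$, every $\Phi_i$ with $i\ge j$ stays within $\mathcal O(2^{-j\alpha})$ of $\Phi(s)$. On that segment, therefore,
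$$\Pi\,D\Phi_j=E_j+\big(M(\Phi_j)-M(\Phi(s))\big)Df_j=I+\mathcal O(\eta).$$
Integration gives
$$\Pi(\Phi_j(s')-\Phi_j(s))=s'-s+\mathcal O(\eta\|s'-s\|).$$
At either endpoint,
$$\Pi(\Phi-\Phi_j)=\sum_{i\ge j}\big(M(\Phi_i)-M(\Phi(s))\big)(f_{i+1}-f_i)=\mathcal O(\eta2^{-2j\alpha})=\mathcal O(\eta\|s'-s\|).$$
Adding these estimates and taking $\eta$ small proves the lemma. ∎
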